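# Multipass Streaming Algorithms for Nonmonotonic Regularized Submodular Maximization Beyond 4/9

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $k$-Cardinality Constrained Regularized Submodular Maximization ($k$-CCRSM) problem asks for a set $S$ of at most $k$ elements that maximizes $f(S)-c(S)$, where $f$ is non-negative and submodular and $c$ is non-negative and modular. Let $O$ be an optimal solution. For nonmonotonic $f$, the multipass algorithm of Gong, Gao, Wang, and Yang needs a prior estimate of the optimum, and its guarantee approaches $\frac14f(O)-c(O)$ at best. Even for $c=0$, the best published ratio of a polynomial-time streaming algorithm is $4/9$, which is optimal for one pass with memory near-linear in $k$. We give a randomized polynomial-time algorithm that makes $O(1)$ passes, uses $O(k)$ memory, needs no prior estimate, and has expected utility at least $0.4488f(O)-c(O)$. More generally, for every fixed cost coefficient $\beta\in(0,1]$, we obtain a coefficient of $f(O)$ strictly larger than $4\beta/(2+\beta)^2$.

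**Key words:** submodular optimization; regularized model; multipass streaming; nonmonotonic function; threshold

## 1 Introduction

Submodular functions describe diminishing returns in tasks such as data summarization and influence maximization. When each selected element has a price, the natural objective is a submodular revenue $f$ minus a modular cost $c$. The $k$-CCRSM problem maximizes this difference over sets of at most $k$ elements. Because the difference can be negative, its two terms are approximated with separate coefficients.

**Definition 1** A randomized algorithm is an $(\alpha,\beta)$-bicriteria approximation for $k$-CCRSM if it runs in polynomial time and returns a set $S$ with $|S|\leqslant k$ and
$$\mathbb E[f(S)-c(S)]\geqslant\alpha f(O)-\beta c(O),$$
where $O$ is an optimal solution. The case $\beta=1$ is called a weak $\alpha$-approximation.

We consider inputs that are too large to store but can be read several times. Gong et al. [1] studied this setting for both monotonic and nonmonotonic $f$. Their theorem for general $f$ [1, Theorem 2] assumes that the value of a weak $\alpha_0$-approximation is given, and its guarantee tends to $\min\{1/4,\alpha_0\}f(O)-c(O)$. This is the theorem that we improve.

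A stronger benchmark is available when $c=0$. Hajiaghayi, Mittal, and Monemizadeh [2] attained $4/9-\varepsilon$ in one pass. They also proved that $4/9$ is optimal for one pass with $k\operatorname{polylog}(n)$ bits and polynomially many queries, where $n$ is the length of the stream. We know of no published polynomial-time algorithm that does better with more passes and comparable memory.

For $t>0$ and $\tau\geqslant0$, define
$$\alpha(t,\tau)=\left(\frac{2\big(\sqrt t+\sqrt{t+\tau(2+t)}\big)}{(2+t)(2+\tau)}\right)^2.\tag{1}$$
Our results hold for every non-negative submodular $f$ and every non-negative modular $c$.

- For $t,\tau>0$ with $t+\tau\leqslant1$ and $\varepsilon\in(0,1)$, we obtain an $(\alpha(t,\tau)-\varepsilon,\ t+\tau)$-bicriteria approximation. It makes $\operatorname{poly}(1/\varepsilon)$ passes, uses $k\operatorname{poly}(1/\varepsilon)$ memory, and needs no estimate of the optimum (Theorem 2 in Section 5).
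- In particular, $O(1)$ passes and $O(k)$ memory suffice for a weak $0.4488$-approximation, which exceeds the single-pass threshold $4/9$. For every fixed $\beta\in(0,1]$, they suffice for a coefficient strictly above $4\beta/(2+\beta)^2$ (Corollary 1 in Section 5).

Unlike the algorithm of Ref. [1], ours is randomized and makes $\operatorname{poly}(k/\varepsilon)\log(2n)$ queries per element. The polynomials in $1/\varepsilon$ have large degree, and we have not optimized them.

Our starting point is the $4/9$ inequality of Aggarwal and Lu [3], which builds on double greedy [4]. From their work we take the rational map of a state $q$, the ordering of elements by $q_e(1-q_e)$, the comparison for one coordinate, and the use of projected gradient ascent [5]. We add two ingredients.

First, their inequality is weakest for elements with $q_e=1/2$, whereas elements with $q_e=1$ do the most harm to a later extension of the solution. We bound the sum of these two losses element by element, which makes a short second stage profitable. Second, we keep the state sparse by spending its unused budget on threshold passes. Only elements selected in those passes can enter the state.

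Section 2 reviews related work, and Section 3 fixes notation. Section 4 describes and analyzes one stage. Section 5 combines two stages into the main algorithm, and Section 6 concludes.

## 2 Related Work

### 2.1 Centralized algorithms

For monotonic $f$, a weak $(1-1/\mathrm e)$-approximation is obtained, up to an arbitrarily small loss, by guessing the cost [6] or by distorting the objective [7, 8]. The different cost weights in our two stages are an instance of the latter idea. For nonmonotonic $f$, Lu et al. [9] obtained the weak ratio $1/\mathrm e$, and Qi [10] obtained $0.385$.

Without the regularizer, Aggarwal and Lu [3] attained $4/9$ and showed that polynomially many queries cannot give $0.4705$; see also Ref. [11]. Aggarwal and Du [12] then attained $2\sqrt3-3>0.4641$, and Ref. [13] characterizes the optimal threshold over down-closed convex sets. These last two ratios are larger than ours, but they are proved for algorithms with access to the whole ground set.

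### 2.2 Streaming algorithms

For monotonic $f$, one pass gives the weak ratio $(3-\sqrt5)/2-\varepsilon$ [14, 15]. For nonmonotonic $f$ and $c=0$, Chen and Kuhnle [16] gave a multipass $(1/4-\varepsilon)$-approximation, which Ref. [1] extended to the regularized model. Alaluf et al. [17] obtained $0.2779$ in one pass and polynomial time, and $1/2-\varepsilon$ with exponential post-processing. Ref. [2] raised the former ratio to $4/9-\varepsilon$.

We use three devices from this literature: decreasing thresholds [1, 16], disjoint sets for estimating the optimum [16], and small fractional increments for controlling nonmonotonicity [17].

## 3 Preliminary

**(1) Element stream model**

In each pass, the $n$ elements of $V$ arrive in an arbitrary order, each with its cost $c_e\geqslant0$. The algorithm may query $f$ only on sets formed from stored elements and the current element. Memory is the number of stored elements and real numbers.

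**(2) Submodular function**

We write $f(e\mid S)=f(S\cup\{e\})-f(S)$. The function $f$ is submodular if $f(e\mid S)\geqslant f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. For a vector $x$, let $x(S)=\sum_{e\in S}x_e$ and $|x|=x(V)$. As in measured continuous greedy [18], we combine vectors by $(x\oplus y)_e=x_e+y_e-x_ey_e$.

The multilinear extension $F(x)$ is the expected value of $f$ on a set that contains each $e$ independently with probability $x_e$. It is affine in each coordinate, and $\partial_eF(x)$ is nonincreasing in $x$. Hence $F$ is concave along non-negative directions, and
$$F(x')-F(x)\leqslant F(x'-x)-F(0)\qquad\text{for }x\leqslant x'.\tag{2}$$
For fixed $z$, the function $F(z\oplus\cdot)$ is again the multilinear extension of a non-negative submodular function.

The following is Lemma 2.2 of Ref. [19], with unnormalized weights in place of probabilities.

**Lemma 1** Let $h$ be non-negative and submodular, and let sets $S_i$ have weights $\mu_i\geqslant0$. If $\sum_{i:\,e\notin S_i}\mu_i\geqslant\gamma$ for every $e\in V$, then $\sum_i\mu_ih(S_i)\geqslant\gamma h(\varnothing)$.

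We also use randomized pipage rounding [20]. Given $x\in[0,1]^V$ with $|x|\leqslant k$, it returns a subset $S$ of the support of $x$ with $|S|\leqslant k$, $\mathbb E[1_S]=x$, and $\mathbb E[f(S)]\geqslant F(x)$. It makes mean-preserving moves along directions $1_{\{e\}}-1_{\{e'\}}$, on which $F$ is convex, and then rounds the last fractional coordinate. Monotonicity is not needed.

**(3) $k$-CCRSM problem**

We fix a maximizer $O$ of $f(S)-c(S)$ subject to $|S|\leqslant k$, and write $o=1_O$. We do not assume that $f$ is monotonic or that $f(\varnothing)=0$.

## 4 $k$-CCRSM with a Partial Budget

This section shows how to extend a given vector $z\in[0,1]^V$ using roughly a fraction $t$ of the cardinality budget.

### 4.1 Description of Algorithm 1

The input consists of $z$, a fraction $t\in(0,1]$, a cost weight $\omega\in[1,3]$, and an accuracy $\rho\leqslant1/2$ with $1/\rho$ an integer. It also includes scales $\Lambda>0$ and $A\geqslant4\Lambda$, and positive weights $a_e$ that are available when $e$ arrives. Put $w_e=c_e+\Lambda/k$. The analysis uses the following conditions, which Section 5 establishes.

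- (C1) $f(S)\leqslant\Lambda+w(S)$ for all $S\subseteq V$.
- (C2) $a_e\geqslant\max\{A/k,\ 3c_e,\ \partial_eF(z)\}$ for all $e\in V$.
- (C3) $a(O)\leqslant4A$.

Set
$$\delta=\rho^3,\qquad\eta=\rho\delta^4/729,\qquad R=5/(\eta\rho),\qquad\xi=\rho^4\Lambda/k.$$
Quantities involving $F$ are estimated by sampling. An estimate is *accurate* if its error is at most $\xi$. Note that $\xi\leqslant\rho a_e$ under (C2).

The algorithm maintains a state in $P=\{p\in[0,1-\delta]^V:|p|\leqslant k\}$ and records one candidate per round.

---

**Algorithm 1** Multipass algorithm for one stage

Set $p=0$. Perform $R$ rounds of Steps 1–4, and return all recorded candidates.

**Step 1 (ordering).** Let $Q=\{e:p_e\geqslant\delta\}$. Let $q$ equal $p$ on $Q$ and zero elsewhere. Number the elements of $Q$ as $1,\dots,s$ in nondecreasing order of $q_j(1-q_j)$. Define
$$W_0=1+t,\qquad W_j=(1+tq_j)\big(1+t(1-q_j)\big)=W_0+t^2q_j(1-q_j).$$
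For $0\leqslant i\leqslant s$, let $T_i=\{i+1,\dots,s\}$ and $\pi_i=1/W_i-1/W_{i+1}$, where $1/W_{s+1}=0$. Put
$$\Psi(u)=\sum_{i=0}^s\pi_iF(z\oplus u\oplus1_{T_i}).$$

**Step 2 (threshold passes).** Set $U=\varnothing$ and $M=k+\lceil t(k-|q|)/\rho\rceil$. Decrease $\theta$ from $A/(\rho k)$ to $0$ in steps of $\rho A/k$, making one pass for each value. Add an arriving element $e\notin Q\cup U$ to $U$ if the estimate of $\partial_e\Psi(\rho1_U)$ is at least $\omega c_e+\theta+2\rho a_e$. Stop at once if $|U|=M$. Keep the last value of $\theta$, and put $u=\rho1_U$ and $H=F(z\oplus u\oplus\cdot)$.

**Step 3 (candidate).** Build a vector $m$ supported on $Q$, writing $m^j$ for its restriction to $\{1,\dots,j\}$. For $j=1,\dots,s$, let $Y_j=\partial_jH(m^{j-1}+1_{T_j})$. If the estimate of $tq_j(1-q_j)Y_j$ is at most $-2a_j$, call $j$ *skipped* and set $m_j=0$. Otherwise set $m_j=tq_j/(1+tq_j)$. Finally, record $x=z\oplus u\oplus m$.

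**Step 4 (update).** For $1\leqslant j\leqslant i\leqslant s$, let $X_{ji}=\partial_jH(m^{j-1}+1_{T_i})$. Put $g_{ji}=0$ if $j$ is skipped, and $g_{ji}=t[(1-m_j)X_{ji}+m_jY_j]$ otherwise. Define
$$g_j=\sum_{i\geqslant j}\pi_ig_{ji}\quad(j\in Q),\qquad g_e=t\sum_i\pi_i\,\partial_eH(1_{T_i})\quad(e\notin Q),$$
and $d^*_e=g_e-t(\omega c_e+\theta)$. Let $\bar d_e$ equal $d^*_e$ on $Q$, $\max\{d^*_e,0\}$ on $U$, and zero elsewhere. Obtain $d$ by estimating $\bar d$ on $Q\cup U$ and setting the other coordinates to zero. Replace $p$ by the point of $P$ nearest to $(p_e+\eta d_e/a_e)_e$ in the norm $\|v\|_a^2=\sum_ea_ev_e^2$.

---

The projection subtracts $\nu/a_e$ from each coordinate and clips the result to $[0,1-\delta]$, using the least $\nu\geqslant0$ that gives $|p|\leqslant k$. It leaves zero coordinates at zero, so Steps 3 and 4 involve only stored elements.

### 4.2 Theoretical performance guarantees

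In Lemmas 2–5 we fix a round and assume that (C1)–(C3) hold and all estimates are accurate. The ordering in Step 1 gives
$$\pi_i\geqslant0,\qquad\sum_{i\geqslant j}\pi_i=\frac1{W_j}\leqslant1\quad(0\leqslant j\leqslant s).\tag{3}$$
By (C2), $\partial_eH\leqslant a_e$ everywhere.

We first apply the comparison of Ref. [3] to every prefix of the ordering, with the rest of $Q$ forced into the solution.

**Lemma 2** We have
$$H(m)\geqslant\Psi(u)+t\sum_i\pi_iH(1_{O\cup T_i})-\langle g,o-q\rangle.$$

**Proof** Fix $i$. For $0\leqslant j\leqslant i$, put
$$l^j=m^j+1_{T_i},\qquad v^j=m^j+1_{T_i\cup(O\cap T_j)},\qquad y^j=m^j+1_{T_j}.$$
Then $l^j\leqslant v^j\leqslant y^j$, with equality at $j=i$. From index $j-1$ to index $j$, only coordinate $j$ changes. The values of $H$ along the three sequences therefore change by
$$m_jX_{ji},\qquad(m_j-o_j)Z,\qquad\Delta_j:=-(1-m_j)Y_j,$$
where $Z=\partial_jH(v^j)$ satisfies $Y_j\leqslant Z\leqslant X_{ji}$. We claim that
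$$m_jX_{ji}+t(m_j-o_j)Z+(W_j-W_0)\Delta_j\geqslant-g_{ji}(o_j-q_j).\tag{4}$$

If $j$ is skipped, then $tq_j(1-q_j)Y_j\leqslant-a_j$ and $o_jZ\leqslant a_j$. The left side is then at least $-ta_j+ta_j=0$, as required.

Otherwise $m_j=tq_j(1-m_j)$, and the left side equals
$$t\big[q_j(1-m_j)X_{ji}+(m_j-o_j)Z-(1-q_j)m_jY_j\big].$$
If $o_j=0$, using $Z\geqslant Y_j$ bounds this below by $q_jg_{ji}$. If $o_j=1$, using $Z\leqslant X_{ji}$ bounds it below by $-(1-q_j)g_{ji}$. This proves (4).

Sum (4) over $j\leqslant i$. Since $H(l^i)+tH(v^i)=W_0\big(H(y^0)+\sum_{j\leqslant i}\Delta_j\big)$, we obtain
$$W_0H(y^0)+\sum_{j\leqslant i}W_j\Delta_j\geqslant H(1_{T_i})+tH(v^0)-\sum_{j\leqslant i}g_{ji}(o_j-q_j).$$
Submodularity gives
$$H(v^0)\geqslant H(1_{O\cup T_i})-\sum_{e\in O\setminus Q}\partial_eH(1_{T_i}).$$
Substitute this bound, multiply by $\pi_i$, and sum over $i$. Neither $y^0$ nor $\Delta_j$ depends on $i$, so by (3) the left side becomes $H(y^0)+\sum_j\Delta_j=H(m)$. The right side becomes the claimed bound. ■

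For $\kappa\geqslant0$, define
$$\gamma(t,\kappa)=\left(\frac{\sqrt t+\sqrt{t+\kappa(2+t)}}{2+t}\right)^2.$$
The next lemma bounds the middle term of Lemma 2 jointly with $H(m\oplus o)$, the value that remains available to a later stage.

**Lemma 3** We have $\Psi(0)\geqslant4F(z)/(2+t)^2$, and for every $\kappa\geqslant0$,
$$t\sum_i\pi_iH(1_{O\cup T_i})+\kappa H(m\oplus o)\geqslant(1-\rho)\gamma(t,\kappa)F(z\oplus o).$$

**Proof** Fix $e\in V$, and put $\phi=1+tq_e$ and $\psi=1+t(1-q_e)$, so that $\phi+\psi=2+t$. By (3), the sets $T_i$ that miss $e$ have total $\pi$-weight $1/(\phi\psi)$. This also holds for $e\notin Q$. Since $\phi\psi\leqslant(2+t)^2/4$, Lemma 1 gives the first claim.

The left side of the second claim is a weighted sum of values of $h(S)=H(1_{O\cup S})$. The sets $T_i$ have weights $t\pi_i$, and the outcomes of independent sampling from $m$ have $\kappa$ times their probabilities. Since $1-m_e\geqslant1/\phi$, the sets that miss $e$ have total weight at least
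$$\frac t{\phi\psi}+\frac\kappa\phi=\frac1{2+t}\left(\frac{t+\kappa(2+t)}\phi+\frac t\psi\right)\geqslant\gamma(t,\kappa),\tag{5}$$
by the Cauchy–Schwarz inequality. Lemma 1 bounds the sum below by $\gamma(t,\kappa)H(o)$. Every coordinate of $u$ is at most $\rho$, so Lemma 1 also gives $H(o)\geqslant(1-\rho)F(z\oplus o)$. ■

We next record what the threshold passes achieve.

**Lemma 4** The following statements hold.

(a) $\Psi(u)\geqslant\Psi(0)+\omega\langle c,u\rangle+t\theta(k-|q|)$.

(b) $a(U)\leqslant A/\rho^2$.

(c) $d^*_e\leqslant4\rho a_e$ for every $e\notin Q\cup U$.

**Proof** Inserting $e$ raises $\Psi$ by at least $\rho(\omega c_e+\theta+\rho a_e)$, where $\theta$ is the last threshold. Hence
$$\Psi(u)-\Psi(0)\geqslant\omega\langle c,u\rangle+\theta\rho|U|+\rho^2a(U).\tag{6}$$
Either $\theta=0$ or $|U|=M$, and (a) follows in both cases.

We have $|u|\leqslant\rho M\leqslant2k$. By (2), (3), and (C1),
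$$\Psi(u)-\Psi(0)\leqslant\Lambda+\langle w,u\rangle\leqslant3\Lambda+\langle c,u\rangle.$$
Comparing with (6) gives $\theta\rho|U|+\rho^2a(U)\leqslant3\Lambda<A$. This proves (b). It also shows that $|U|$ cannot reach $M\geqslant k$ in the first pass.

Consequently, every $e\notin Q\cup U$ was rejected at a threshold of at most $\theta+\rho A/k$. By submodularity and (C2), $\partial_e\Psi(u)\leqslant\omega c_e+\theta+4\rho a_e$. For such an element, $g_e=t\,\partial_e\Psi(u)$, which proves (c). ■

Fix $\kappa\geqslant0$, and put $o'=(1-\delta)o\in P$. Define the score of a candidate and its target by
$$J(x)=F(x)+\kappa F(x\oplus o)-\omega\langle c,x-z\rangle,$$
$$\Theta=\frac{4F(z)}{(2+t)^2}+(1-\rho)\gamma(t,\kappa)F(z\oplus o)-t\omega c(O).$$
If a candidate falls short of the target, then the update points toward $o'$.

**Lemma 5** With $p$ the state at the start of the round,
$$\Theta-J(x)\leqslant\langle d,o'-p\rangle+22\rho A.$$

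**Proof** We have $F(x)=H(m)$, $F(x\oplus o)=H(m\oplus o)$, and $x-z\leqslant u+tq$. Lemmas 2, 3, and 4(a), together with $|O|\leqslant k$, give
$$\Theta-J(x)\leqslant\langle g-t\omega c,\ o-q\rangle-t\theta(k-|q|)\leqslant\langle d^*,o-q\rangle.$$
The vector $q$ vanishes outside $Q$. By Lemma 4(c) and (C3), the last expression is at most $\langle\bar d,o-q\rangle+16\rho A$.

Write $o-q=(o'-p)+\delta o+(p-q)$. The vector $p-q$ vanishes on $Q$ and has all coordinates in $[0,\delta)$. Since $\bar d\leqslant a$, (C3) and Lemma 4(b) imply
$$\langle\bar d,\ \delta o+p-q\rangle\leqslant\delta a(O)+\delta a(U)\leqslant5\rho A.$$
Finally, $|Q\cup U|\leqslant3k/\delta$. Replacing $\bar d$ by $d$ therefore changes $\langle\bar d,o'-p\rangle$ by at most $3k\xi/\delta\leqslant\rho A$. ■

**Theorem 1** Algorithm 1 makes at most $R(\rho^{-2}+1)$ passes and uses $k\operatorname{poly}(1/\rho)$ memory beyond its input. Every candidate satisfies $x\geqslant z$ and $|x|\leqslant|z|+(t+2\rho)k$. If (C1)–(C3) hold and all estimates are accurate, then for every $\kappa\geqslant0$ some candidate satisfies
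$$J(x)\geqslant\Theta-23\rho A.$$

**Proof** The size bound follows from $|u|\leqslant t(k-|q|)+2\rho k$ and $|m|\leqslant t|q|$. Each round stores at most $M\leqslant2k/\rho$ new elements and makes at most $\rho^{-2}+1$ passes, which gives the resource bounds.

For the last claim, we first bound the update. Every $j\in Q$ has $q_j(1-q_j)\geqslant\delta/2$. If $j$ is not skipped, then $tq_j(1-q_j)Y_j\geqslant-3a_j$, so $g_{ji}\geqslant tY_j\geqslant-6a_j/\delta$. Thus $g_j\geqslant-6a_j/\delta$ throughout $Q$. For all $e$, we also have $g_e\leqslant a_e$, $\omega c_e\leqslant a_e$, and $\theta\leqslant a_e/\rho$. It follows that
$$|d_e|\leqslant9a_e/\delta.$$

Suppose that every candidate has $J(x)<\Theta-23\rho A$. Lemma 5 then gives $\langle d,o'-p\rangle>\rho A$ in every round.

Initially $\|p-o'\|_a^2\leqslant4A$. In any round where this bound holds, $a(Q\setminus O)\leqslant4A/\delta^2$. By (C3) and Lemma 4(b), $a(Q\cup U)\leqslant9A/\delta^2$, and so $\sum_ed_e^2/a_e\leqslant729A/\delta^4$. Projection does not increase the distance to $o'\in P$. The next state $p'$ therefore satisfies
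$$\|p'-o'\|_a^2\leqslant\|p-o'\|_a^2-2\eta\rho A+\frac{729\eta^2A}{\delta^4}=\|p-o'\|_a^2-\eta\rho A.$$
By induction this decrease occurs in every round. After $R$ rounds the squared distance is at most $4A-5A<0$, a contradiction. ■

## 5 $k$-CCRSM in a Nonmonotonic Setting

We now compute the inputs of Algorithm 1 and apply it in two stages.

### 5.1 Description of Algorithm 2

The first pass finds the scale $\Lambda$. The second finds a small vector $b$, above which the marginal contributions are bounded by weights $a_e$. The score $J$ depends on $O$ and cannot be evaluated, so we continue from every candidate of the first stage.

---

**Algorithm 2** Multipass algorithm for nonmonotonic $k$-CCRSM

**Input:** Integer $k$, accuracy $\varepsilon\in(0,1)$, and $t,\tau>0$ with $t+\tau\leqslant1$.

Set $\ell=\lceil4/\varepsilon\rceil$, $\sigma=1/\lceil16000/\varepsilon^4\rceil$, and $\rho=\sigma^2$.

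**Step 1 (scale).** Set $\Gamma=f(\varnothing)$ and $D_1=\dots=D_\ell=\varnothing$. For each arriving $e$, choose $i$ maximizing $f(e\mid D_i)$, and add $e$ to $D_i$ if
$$f(e\mid D_i)>(1+\varepsilon/2)c_e+2\Gamma/k.$$
If now $f(D_i)>2\Gamma$, set $\Gamma=f(D_i)$ and empty all $\ell$ sets.

After the pass, put $\Lambda=92\Gamma/\varepsilon^2$ and $A=\Lambda/\sigma$. Return $\varnothing$ if $\Lambda=0$. Otherwise define $w$ and $\xi$ as in Section 4.1, and from now on ignore all elements with $c_e>\Lambda$.

**Step 2 (weights).** Set $B=\varnothing$. For each arriving $e$, let $r_e$ be $\xi$ plus an estimate of $\partial_eF(\sigma1_B)$. If $r_e\geqslant w_e/\sigma$, add $e$ to $B$ and store $a_e=r_e$. Return $\varnothing$ if $|B|$ ever exceeds $2k$. After the pass, put $b=\sigma1_B$, and define $a_e=w_e/\sigma$ for $e\notin B$.

**Step 3 (first stage).** Run Algorithm 1 from $b$, with fraction $t$ and cost weight $\omega=(1+\tau/2)^2$.

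**Step 4 (second stage).** From each candidate of Step 3, in parallel, run Algorithm 1 with fraction $\tau$ and cost weight $1$.

**Step 5 (output).** Among the candidates of Step 4, choose $\hat x$ with the largest estimate of $\Phi(x)=F(x)-\langle c,x\rangle$. Apply pipage rounding to $(1-3\sigma)\hat x$. Return the resulting set or $\varnothing$, whichever has the larger utility.

---

### 5.2 Theoretical performance guarantees

The guarantee turns out to be immediate unless
$$c(O)<(1-\varepsilon)f(O).\tag{7}$$
The next two lemmas establish (C1)–(C3) when (7) holds.

**Lemma 6** Step 1 stores at most $\ell k$ elements. If (7) holds, then $f(O)\leqslant\Lambda\leqslant276f(O)/\varepsilon^3$, no element of $O$ is ignored, and (C1) holds.

**Proof** After $k$ insertions, a set has value above $2\Gamma$ and is emptied. Thus $|D_i|\leqslant k$ at all times.

From now on, $\Gamma$ denotes its final value. It equals $f(D)$ for a feasible set $D$ with $f(D)\geqslant(1+\varepsilon/2)c(D)$. Hence $f(O)\geqslant f(D)-c(D)\geqslant\varepsilon\Gamma/3$, which gives the upper bound on $\Lambda$.

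Let $E_i$ consist of all elements ever inserted into $D_i$. These sets are disjoint. Let $v_e>0$ be the marginal contribution of $e$ at its insertion. The resets divide the pass into phases. In a completed phase, each $D_i$ gains at most the value assigned at the closing reset. These values more than double from one reset to the next, so their sum is at most $2\Gamma$. In the last phase each $D_i$ gains at most $2\Gamma$. Therefore $\sum_ev_e\leqslant4\ell\Gamma$.

By submodularity, $f(E_i)\leqslant\Gamma+v(E_i)$. Consider $e\in O\setminus E_i$. If $e$ was inserted into another set, then $f(e\mid E_i)\leqslant v_e$. Otherwise $f(e\mid E_i)\leqslant(1+\varepsilon/2)c_e+2\Gamma/k$. Thus
$$f(O\cup E_i)\leqslant(4\ell+3)\Gamma+(1+\varepsilon/2)c(O)\leqslant\frac{23\Gamma}\varepsilon+(1-\varepsilon/2)f(O).$$
By Lemma 1, the average of the left side over $i$ is at least $(1-\varepsilon/4)f(O)$. This proves $f(O)\leqslant\Lambda$. By (7), $c(O)\leqslant\Lambda$ as well.

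Finally, split any set $S$ into at most $1+|S|/k$ feasible parts. Each part has utility at most $f(O)\leqslant\Lambda$. A non-negative submodular function is subadditive, so (C1) follows. ■

**Lemma 7** Suppose that (7) holds and the estimates in Step 2 are accurate. Then $|B|\leqslant2k$ throughout, $\langle c,b\rangle\leqslant2\sigma\Lambda$, and (C2) and (C3) hold for every $z\geqslant b$.

**Proof** Each $r_e$ is an upper bound on the corresponding derivative and exceeds it by at most $2\xi\leqslant w_e$. By (C1), at all times
$$\sigma\big(a(B)-w(B)\big)\leqslant F(\sigma1_B)\leqslant\Lambda+\sigma w(B).$$
Since $w_e\leqslant\sigma a_e\leqslant a_e/4$, we obtain $a(B)\leqslant2A$ and $w(B)\leqslant2\Lambda$. The latter bound gives the first two claims.

For every $e$, we have $a_e\geqslant r_e\geqslant\partial_eF(z)$ and $a_e\geqslant w_e/\sigma\geqslant\max\{A/k,3c_e\}$. This is (C2). Since $w(O)\leqslant2\Lambda$, we also have $a(O)\leqslant w(O)/\sigma+a(B)\leqslant4A$, which is (C3). ■

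We can now prove the main result.

**Theorem 2** Let $f$ be non-negative and submodular, and let $c$ be non-negative and modular. Let $\varepsilon\in(0,1)$ and $t,\tau>0$ with $\beta=t+\tau\leqslant1$. Algorithm 2 runs in polynomial time, makes $\operatorname{poly}(1/\varepsilon)$ passes and $n\log(2n)\operatorname{poly}(k/\varepsilon)$ queries, and uses $k\operatorname{poly}(1/\varepsilon)$ memory. It returns a set $S$ with $|S|\leqslant k$ and
$$\mathbb E[f(S)-c(S)]\geqslant\big(\alpha(t,\tau)-\varepsilon\big)f(O)-\beta c(O).$$

**Proof** By the size bound of Theorem 1,
$$|\hat x|\leqslant(2\sigma+\beta+4\rho)k\leqslant(1+3\sigma)k,$$
whether or not the estimates are accurate. The output is therefore always feasible, and its utility is non-negative.

Write $\alpha=\alpha(t,\tau)=\gamma(t,\tau)/\omega$. Formula (5) with $q_e=0$ shows that $\alpha\leqslant\beta$. If (7) fails, the claimed lower bound is thus at most zero. We may assume (7). For now, assume also that all estimates are accurate. By Lemmas 6 and 7, Theorem 1 applies to both stages.

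Apply it to Step 3 with $\kappa=(1-\rho)\tau$. We have $\gamma(t,\kappa)\geqslant(1-\rho)\gamma(t,\tau)$, and Lemma 1 gives $F(b\oplus o)\geqslant(1-\sigma)f(O)$. Drop the non-negative term involving $F(b)$ and divide by $\omega$. We obtain a candidate $x$ with
$$\frac{F(x)+\kappa F(x\oplus o)}\omega-\langle c,x-b\rangle\geqslant(1-3\sigma)\alpha f(O)-tc(O)-23\rho A.\tag{8}$$

Next apply Theorem 1 to the run of Step 4 that starts from $x$, taking the parameter $\kappa$ of that theorem to be zero. Since $4/(2+\tau)^2=1/\omega$ and $(1-\rho)\gamma(\tau,0)=\kappa/\omega$, some candidate $x'$ satisfies
$$F(x')-\langle c,x'-x\rangle\geqslant\frac{F(x)+\kappa F(x\oplus o)}\omega-\tau c(O)-23\rho A.\tag{9}$$
Add (8) and (9). Using $\rho A=\sigma\Lambda$, $\alpha f(O)\leqslant\Lambda$, and $\langle c,b\rangle\leqslant2\sigma\Lambda$, we get
$$\Phi(x')\geqslant\alpha f(O)-\beta c(O)-51\sigma\Lambda.\tag{10}$$

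The right side of (10) is at most $\Lambda$. Rounding loses nothing in expectation, and the remaining losses are as follows.

- Choosing $\hat x$ by estimated values loses at most $2\xi\leqslant\sigma\Lambda$.
- Concavity and $\Phi(0)\geqslant0$ give $\Phi((1-3\sigma)\hat x)\geqslant(1-3\sigma)\Phi(\hat x)$. Scaling therefore lowers the bound by at most $3\sigma\Lambda$.
- As shown below, all estimates are accurate with probability at least $1-\sigma$. Since the utility of the output is non-negative, failures lower the bound by at most $\sigma\Lambda$.

The total error is at most $56\sigma\Lambda\leqslant56\cdot276\,\sigma f(O)/\varepsilon^3\leqslant\varepsilon f(O)$.

**Memory and query complexities.** There are at most $2+2R(\rho^{-2}+1)=\operatorname{poly}(1/\varepsilon)$ passes. The $R+1$ runs of Algorithm 1 use $k\operatorname{poly}(1/\varepsilon)$ memory in total.

Apart from known terms, each estimated quantity is a linear combination of values of $F$ whose coefficients have absolute sum at most $2$. At most $n\operatorname{poly}(k/\varepsilon)$ such values are needed, each at a vector supported on stored elements and the current element. Under (7), every sampled set $T$ satisfies $0\leqslant f(T)\leqslant(1+2|T|)\Lambda$, by (C1) and $c_e\leqslant\Lambda$. This range is at most $\xi\operatorname{poly}(k/\varepsilon)$.

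By Hoeffding's inequality and a union bound, $\operatorname{poly}(k/\varepsilon)\log(2n)$ fresh samples per value make all estimates accurate with probability at least $1-\sigma$. We use this sample size on every instance, with $n$ known from the first pass. Samples are drawn one at a time, and only their sum is kept. ■

**Corollary 1** For non-negative submodular $f$ and non-negative modular $c$, there is a randomized weak $0.4488$-approximation with $O(1)$ passes and $O(k)$ memory. For every fixed $\beta\in(0,1]$, these resources suffice for an $(\alpha',\beta)$-bicriteria approximation with $\alpha'>4\beta/(2+\beta)^2$.

**Proof** Since $\sqrt{4424}>66.513$, Formula (1) gives
$$\alpha\left(\tfrac78,\tfrac18\right)=\left(\frac{16(\sqrt{56}+\sqrt{79})}{391}\right)^2=\frac{256\,(135+2\sqrt{4424})}{152881}>0.44881.$$
The first claim follows with $\varepsilon=10^{-5}$.

For the second claim, $\alpha(\beta,0)=4\beta/(2+\beta)^2$ and
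$$\frac{\mathrm d}{\mathrm d\tau}\ln\alpha(\beta-\tau,\tau)\Big|_{\tau=0}=\frac12-\frac\beta{2+\beta}>0.$$
Choose a small $\tau>0$, and then choose $\varepsilon$ smaller than the resulting gain. ■

## 6 Conclusion

For nonmonotonic $k$-CCRSM, we raised the weak approximation ratio achievable with constantly many passes and $O(k)$ memory from $1/4$ to $0.4488$, using randomization and no prior estimate. Already for $c=0$, this exceeds the threshold $4/9$ for one pass with near-linear memory and polynomially many queries. We do not claim that $0.4488$ is optimal. It remains to determine whether streaming algorithms can reach the centralized ratios of Refs. [12, 13], and whether two passes suffice to exceed $4/9$.
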